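# Optimal Estimation of Wasserstein Distance on a Tree Chosen from the Same Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cai and Li (2021) obtained the minimax rate for estimating the Wasserstein distance on a tree given in advance. We study the case where the tree is built from the reads being compared. There are $s$ taxa and $n$ reads per sample. Trees are binary, with at most $s$ nodes, height at most $d$, and branch lengths between 1 and a constant.

When an undisclosed rule picks the tree from a library of $N$ candidates, we determine the minimax risk for the worst library up to constants, under Poisson sampling and a mild lower bound on $n$. The logarithmic gain from bias reduction fades as $N$ grows. For an unrestricted library and $n\ge s$, the plug-in estimator is optimal, with risk of order $d^2s/n$.

When the rule is disclosed, we find sharp thresholds for achieving error $o(d)$. They hold for the $L^\alpha$ Zolotarev-type distance with any $\alpha>1$, and for the Wasserstein distance when $s=O(d)$. With Poisson sequencing depth, every rule can be handled if and only if $n\gg\log^2s$. With fixed depth the condition is $n\gg\sqrt s$, and without disclosure it is $n\gg s$.

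**Keywords:** Post-selection estimation; Phylogenetic tree; Poissonization; Exchangeable sequence

## 1 Introduction

Sequencing studies often compare two communities through a tree that records the similarity of their members. The weighted UniFrac distance (Lozupone et al., 2007) is the standard example. It equals the Wasserstein distance between two empirical distributions on a phylogeny (Evans and Matsen, 2012). Outside reference-based studies, however, the tree is commonly an output of the analysis. Cells are arranged by clustering, and tree metrics for optimal transport are fitted to data (Le et al., 2019; Yamada et al., 2022).

The theory for a given tree is due to Wang, Cai and Li (2021), who build on polynomial approximation methods (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Jiao, Han and Weissman, 2018). Write $\ell=\log_2(2^{d+2}/s)$. When $n\log n\gg s\ell$ and $\log n\lesssim\log(s/d)$, they show that the minimax squared error is of order $s\ell/(n\log n)$, which improves on the plug-in rate $s\ell/n$. Their concluding section proposes applications to cell differentiation trees obtained by clustering. Their theorems cover such trees if they come from independent data.

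If the same reads are used twice, two questions arise. How much freedom in choosing the tree can the improved rate tolerate? Does it help to know the algorithm that chose the tree?

For the first question, suppose an undisclosed rule selects one of $N\ge4$ known trees, and let $H=\min(\log N,s)$. We show that the minimax risk for the worst library is of order
$$
\frac{s\ell}{n\log\{2+s/(\ell H)\}}+\frac{d^2H}{n}. \tag{1}
$$
This holds under Poisson sampling for all $n\ge s$, and in a wider range given in Section 4. The second term is the familiar cost of selection (Berk et al., 2013; Russo and Zou, 2016). The first shows a separate effect: selection limits how much bias can be removed.

For the second question, we consider the Zolotarev-type distances with $\alpha>1$, and the Wasserstein distance when $s=O(d)$. The answer depends on the sampling model. If the number of reads is Poisson with mean $n$, an explicit estimator has error $o(d)$ for every disclosed rule once $n\gg\log^2s$. If the number of reads is exactly $n$, as it is after rarefaction, the threshold is $n\gg\sqrt s$. Both thresholds are sharp, and neither requires any stability of the rule. The two sampling models, usually interchangeable in functional estimation, are thus exponentially far apart here.

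The closest work on disclosed rules is by Gastpar et al. (2024a,b). They construct learning algorithms whose error cannot be estimated from the training sample, using linear classes over finite fields and nearly orthogonal classes. Our impossibility result at fixed depth $n\le c\sqrt s$ is essentially theirs. We prove the converse for every rule, and both directions of the Poisson threshold.

The main tool for the converse is an inequality for mixtures of i.i.d. sequences on $s$ letters. The pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) shows that conditioning on a *random* number of observations makes two further observations nearly independent. We show that a *prescribed* number $n$ suffices when $n\gg\sqrt s$.

The paper is organized as follows. Section 2 sets up the problem and examines the plug-in estimator. Section 3 constructs two estimators. Section 4 establishes (1), Section 5 treats disclosed rules, and Section 6 lists what remains open. All proofs are in the Supplementary Materials that follow.

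## 2 Data-Built Trees and the Plug-in Estimator

### 2.1 Trees, Sampling Models and Selection Rules

Let $P=\{p_v\}$ and $Q=\{q_v\}$ be distributions on the taxa $[s]=\{1,\dots,s\}$. A member of $\mathcal T(s,d)$ is a rooted tree together with a placement of each taxon at a node. The tree has at most $s$ nodes, at most two children per node, branch lengths $1\le L_e\le M$, and root-to-node distances at most $d$. Several taxa may share a node, as they do after clustering.

Let $\tau(e)$ be the set of taxa below edge $e$, and put $P_e=P(\tau(e))$. For $\alpha\ge1$ define
$$
D_{\alpha,T}(P,Q)=\sum_eL_e|P_e-Q_e|^\alpha .
$$
The Wasserstein distance is $D_T=D_{1,T}$. Since $\sum_eL_eP_e\le d$, we always have $0\le D_{\alpha,T}\le2d$.

Throughout, $n$ is a positive integer, $s\ge64$ and $\log_2s\le d\le Ms$. Hence $2\le\ell\le d$. The positive constants $c$ and $C$ depend only on $M$ and $\alpha$.

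We observe independent samples $\boldsymbol X=(X_1,\dots,X_{n_X})$ from $P$ and $\boldsymbol Y=(Y_1,\dots,Y_{n_Y})$ from $Q$. Under *Poisson depth*, $n_X$ and $n_Y$ are independent $\mathrm{Pois}(n)$ variables. Under *fixed depth*, $n_X=n_Y=n$.

A *rule* $\mathcal A$ is any map from pairs of finite read sequences to $\mathcal T(s,d)$. The target is $D_{\alpha,\hat T}(P,Q)$, where $\hat T=\mathcal A(\boldsymbol X,\boldsymbol Y)$.

A rule is *undisclosed* if the statistician sees the data and $\hat T$, but knows only that $\mathcal A$ takes values in a library $\mathcal L$. For given $P$ and $Q$, selecting the tree with the largest error is itself a rule. The minimax risk for the worst library of size $N$ is therefore
$$
R^{\rm und}_\alpha(N)=\sup_{|\mathcal L|\le N}\ \inf_{\hat D}\ \sup_{P,Q}\ \mathbb E\sup_{T\in\mathcal L}\{\hat D_T-D_{\alpha,T}(P,Q)\}^2 .
$$
The value $N=\infty$ allows $\mathcal L=\mathcal T(s,d)$.

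A rule is *disclosed* if the estimator may depend on it. The corresponding risk is
$$
\sup_{\mathcal A}\ \inf_{\hat D}\ \sup_{P,Q}\ \mathbb E\{\hat D-D_{\alpha,\hat T}(P,Q)\}^2 .
$$
We denote it by $R^{\rm Pois}_\alpha$ or $R^{\rm fix}_\alpha$ according to the sampling model.

### 2.2 The Plug-in Estimator after Selection

The plug-in estimator evaluates $D_{\alpha,\hat T}$ at the empirical distributions. A rule can inflate it by moving all taxa that happen to be over-represented in one sample to the end of a long branch. Without disclosure, no estimator overcomes this until $n$ exceeds the number of taxa.

**Proposition 1.** *For $\alpha\ge1$ and either sampling model,*
$$
c\,d^2e^{-16n/s}\le R^{\rm und}_\alpha(\infty)\le Cd^2s/n .
$$
*The plug-in estimator attains the upper bound.*

## 3 Two Estimators for a Selected Tree

### 3.1 Bias Reduction with Bounded Influence

To be accurate on many trees at once, an estimator must limit the influence of each read. We use the following estimator for a single edge. It is based on the factorization $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$ used by Jiao, Han and Weissman (2018). Bounded influence of approximation-based estimators was exploited earlier by Acharya et al. (2017).

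**Proposition 2.** *For each $K\ge1$ there is a symmetric function $\hat g_K$ on pairs of nonnegative integers with the following properties. For independent $A\sim\mathrm{Pois}(x)$ and $B\sim\mathrm{Pois}(y)$,*
$$
\big|\mathbb E\hat g_K(A,B)-|x-y|\big|\le3\sqrt{(x+y)/K}.
$$
*Moreover, $|\hat g_K(a+1,b)-\hat g_K(a,b)|\le Ce^{2K}$ for all $a,b$.*

Let $A_e$ and $B_e$ be the two read counts below $e$. The *generation* of $e$ is the number of edges from the root to its lower end. Put $K_e=1$ in generations up to $\log_2(s/K)$, and $K_e=K$ in later generations. Our first estimator is
$$
\hat D_T=\frac1n\sum_eL_e\,\hat g_{K_e}(A_e,B_e). \tag{2}
$$

### 3.2 Replaying a Disclosed Rule

A disclosed rule can be rerun on prefixes of the data, and read $X_{j+1}$ is independent of the tree built from the first $j$ reads. We use these one-read validations to train a distribution that fits the trees the rule produces. The procedure combines progressive validation (Blum, Kalai and Langford, 1999) with exponentiated gradient updates (Kivinen and Warmuth, 1997). Hardt and Rothblum (2010) use similar updates to answer adaptive queries.

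**Algorithm 1 (Replay estimator).** Set $W=\lceil\sqrt n\rceil$ and $\gamma=d^{-1}\sqrt{2(\log s)/W}$.

1. Let $j_0=W\lfloor n_X/W\rfloor$, and let $P^{(j_0)}$ be uniform on $[s]$.
2. For $j=j_0,\dots,n_X-1$, build $T_j=\mathcal A((X_1,\dots,X_j),\boldsymbol Y)$ and set
$$
f_j(v)=\sum_{e\in T_j:\ v\in\tau(e)}L_e\big\{P^{(j)}_e-\mathbf I(X_{j+1}\in\tau(e))\big\},\qquad p_v^{(j+1)}\propto p_v^{(j)}e^{-\gamma f_j(v)} .
$$
3. Put $\tilde P=P^{(n_X)}$. Obtain $\tilde Q$ in the same way, using prefixes of $\boldsymbol Y$ and all of $\boldsymbol X$.
4. Return $D_{\alpha,\hat T}(\tilde P,\tilde Q)$.

The algorithm calls the rule $O(\sqrt n)$ times.

**Proposition 3.** *Under Poisson depth, for every rule and all $P,Q$,*
$$
\mathbb E\,D_{2,\hat T}(\tilde P,P)\le8d\,(\log^2s/n)^{1/4}.
$$
*The same bound holds for $\tilde Q$ and $Q$.*

## 4 The Optimal Rate under an Undisclosed Rule

In this section the depth is Poisson and $4\le N\le\infty$. Write
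$$
H=\min(\log N,s),\qquad \kappa=\log\Big(2+\frac{s}{\ell H}\Big).
$$

**Theorem 1.** *For every $n$,*
$$
R_1^{\rm und}(N)\le C\Big(\frac{s\ell}{n\kappa}+\frac{d^2H}{n}\Big).
$$
*The bound is attained by (2) with $K=1+\kappa/10$ when $\log N\le s$, and by the plug-in estimator otherwise.*

The next theorem shows that neither term can be reduced.

**Theorem 2.** *If $n\ge\max\{H,\ s/(\ell\kappa)\}$, and in particular if $n\ge s$, then*
$$
R_1^{\rm und}(N)\ge c\Big(\frac{s\ell}{n\kappa}+\frac{d^2H}{n}\Big).
$$

The libraries in the proof have unit branch lengths and place the taxa of positive probability at distinct nodes. To compare with a fixed tree, suppose that $n\ge s$ and $\log n\asymp\log(s/d)\to\infty$.

- If $\log N\le(s/d)^{1-\eta}$ for a fixed $\eta>0$, the rate $s\ell/(n\log n)$ survives selection.
- If $\log N\ge(s/d)^{1-o(1)}$, that rate is unattainable for some libraries.
- If $\log N\ge s$, the rate is $d^2s/n$ and the plug-in estimator is optimal. Selection then costs a factor $(d^2/\ell)\log n$.

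## 5 Disclosed Rules and the $L^\alpha$ Zolotarev-type Distance

For $\alpha>1$ let $\beta=\min(2\alpha-2,1)$. We begin with Poisson depth.

**Theorem 3.** *The replay estimator gives*
$$
R_\alpha^{\rm Pois}\le Cd^2\Big(\frac{\log^2s}{n}\Big)^{\beta/4}\quad(\alpha>1),\qquad R_1^{\rm Pois}\le Csd\Big(\frac{\log^2s}{n}\Big)^{1/4}.
$$
*For $\alpha\ge1$ and $n\le\sqrt s/8$, we have $R_\alpha^{\rm Pois}\ge cd^2\min\{1,(\log s)/\sqrt n\}$.*

The upper bound averages over the depth, so its proof does not apply when the depth is fixed. In that case we use the following inequality.

**Proposition 4.** *Let $P$ be any random distribution on $[s]$. Given $P$, let $X_1,\dots,X_n,U,V$ be i.i.d. from $P$. If $\varepsilon=\sqrt s/n+n^{-1/4}\le1/2$, then the conditional mutual information satisfies*
$$
I(U;V\mid X_1,\dots,X_n)\le C\varepsilon\log(1/\varepsilon).
$$

The proof replaces a new observation by a copy of an old one, an idea from sample amplification (Axelrod et al., 2020). Applied directly, this loses a factor $\log s$. We avoid the loss by using the symmetry between $U$ and $V$ to restrict $V$ to the least likely letters.

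**Theorem 4.** *If $\varepsilon=\sqrt s/n+n^{-1/4}\le1/2$, then*
$$
R_\alpha^{\rm fix}\le Cd^2\{\varepsilon\log(1/\varepsilon)\}^{\beta/2}\quad(\alpha>1),\qquad R_1^{\rm fix}\le Csd\,\{\varepsilon\log(1/\varepsilon)\}^{1/2}.
$$
*For $\alpha\ge1$ and $n\le s/8$, we have $R_\alpha^{\rm fix}\ge cd^2\min\{1,\sqrt s/n\}$.*

**Corollary 1.** *Let $s\to\infty$. Suppose that $\alpha>1$ is fixed, or that $\alpha=1$ and $s=O(d)$. Then the minimax risk is $o(d^2)$ if and only if the condition in Table 1 holds.*

Table 1: Necessary and sufficient sample sizes when the rule may choose any tree in $\mathcal T(s,d)$.

| Disclosed rule, Poisson depth | Disclosed rule, fixed depth | Undisclosed rule, either model |
|---|---|---|
| $n/\log^2s\to\infty$ | $n/\sqrt s\to\infty$ | $n/s\to\infty$ |

For a tree given in advance, $n\to\infty$ suffices in these cases, by Lemma 2 below applied to the empirical distributions.

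Trees with just two occupied nodes give a consequence beyond distance estimation. The probability of a set chosen from the sample by any known algorithm can be estimated consistently from that sample, under the first two conditions of Table 1. This includes the error probability of any classifier trained on a space of $s$ labelled points.

## 6 Concluding Remarks

The improvement of Wang, Cai and Li (2021) tolerates very large libraries of trees, but it does not tolerate unrestricted, undisclosed selection. Knowing the rule can reduce the required sample size exponentially, and the size of the reduction depends on whether the depth is random. Sample splitting avoids these issues, but it changes the target to the distance on a tree built from part of the data.

Our lower bounds concern worst-case rules, and those in Section 5 place many taxa at one node. A particular clustering method may behave much better. For disclosed rules we have found consistency thresholds, and the exact rates remain open. So does the Wasserstein threshold when $s/d\to\infty$. Finally, the estimator in Theorem 4 comes from a minimax theorem, and we do not have an efficient version of it.

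## Supplementary Materials

### S.1 Preliminaries and Proof of Proposition 1

Our sample spaces are countable, and estimators can be restricted to a bounded interval. For a single target, squared and absolute risks are convex and continuous in the estimator under the product topology. By the minimax theorem (Sion, 1958), the minimax risk is the supremum of the Bayes risks over finitely supported priors.

Let $\theta=(P,Q)$ be drawn from a prior. Let $\theta'$ be drawn from the posterior, independently of $\theta$ given the data. Both have the same joint law with the data, so the triangle inequality gives
$$
2\,\mathbb E\max_T|\hat D_T-D_{\alpha,T}(\theta)|\ \ge\ \mathbb E\max_T|D_{\alpha,T}(\theta)-D_{\alpha,T}(\theta')|. \tag{3}
$$

For $A\subset[s-1]$, let $T[A]$ be a path of $t_0=\min(\lfloor d\rfloor,s-1)\ge cd$ unit edges. Place $A$ at its far end and all other taxa at the root. If $Q_0$ is the point mass at taxon $s$, then
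$$
D_{\alpha,T[A]}(P,Q_0)=t_0P(A)^\alpha. \tag{4}
$$

*Proof of Proposition 1.* Let $\hat P,\hat Q$ be the empirical distributions, defined arbitrarily for an empty sample. On every tree the plug-in error is at most $\alpha d(\|\hat P-P\|_1+\|\hat Q-Q\|_1)$. In both models $\mathbb E\|\hat P-P\|_1^2\le Cs/n$, which proves the upper bound.

For the lower bound, form $m=\lfloor(s-1)/2\rfloor\ge s/4$ pairs of taxa in $[s-1]$. Let $A$ contain one uniformly chosen member of each pair, let $P$ be uniform on $A$, and take $Q=Q_0$. A pair is unseen with probability at least $e^{-2n/m}$. A posterior draw $P'$ chooses afresh in each unseen pair, so
$$
\mathbb E\{1-P'(A)^\alpha\}\ge\mathbb E\{1-P'(A)\}\ge\tfrac12e^{-2n/m}.
$$
Now apply (3) and (4). ∎

### S.2 Proof of Proposition 2

Put $\omega=\sqrt K$ and
$$
h(z)=\frac2\pi\int_0^\omega\frac{1-\cos tz}{t^2}\,dt .
$$
For real $z$, extending the integral to infinity gives $|z|$. Thus $0\le h(z)\le|z|$ and $|z|-h(z)\le4/(\pi\omega)$.

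The entire function $h(v-u)h(v+u)$ is even in each variable. It therefore equals $g(u^2,v^2)$ for a symmetric entire function $g$. For $x,y\ge0$,
$$
0\le|x-y|-g(x,y)\le\frac{8}{\pi\omega}\max(\sqrt x,\sqrt y).
$$

For an entire function $f$, set $\hat f(a,b)=\partial_x^a\partial_y^b\{e^{x+y}f\}(0,0)$. Taylor's theorem gives $\mathbb E\hat f(A,B)=f(x,y)$. Taking $\hat g_K=\hat g$ proves the bias bound. We also have
$$
\hat g(a+1,b)-\hat g(a,b)=\widehat{\partial_xg}(a,b).
$$

Since $h''(z)=(2/\pi)\sin(\omega z)/z$ and $|h'|\le2$ on the real line, for complex $z$ we have
$$
|h''(z)|\le\min(\omega,|z|^{-1})e^{\omega|\Im z|},\qquad|h'(z)|\le2e^{\omega|\Im z|},\qquad|h(z)|\le2|z|e^{\omega|\Im z|}.
$$
Differentiation gives two expressions for the same derivative:
$$
\begin{aligned}
\partial_xg(u^2,v^2)&=\frac{h(v-u)h'(v+u)-h'(v-u)h(v+u)}{2u}\\
&=h(v-u)\frac{h'(v+u)-h'(v-u)}{2u}-h'(v-u)\frac{h(v+u)-h(v-u)}{2u}.
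\end{aligned}
$$
Use the first when $|v|\le2|u|$. Otherwise use the second, noting that $|z|\ge|v|/2$ on the segment from $v-u$ to $v+u$. In both cases
$$
|\partial_xg(u^2,v^2)|\le12\exp\{2\omega(|\Im u|+|\Im v|)\}.
$$

Apply Cauchy's formula to $e^{x+y}\partial_xg$ on the circles $|x|=a$ and $|y|=b$, evaluating at zero when an index is zero. For $a\ge1$, the variable $x$ contributes at most
$$
\frac{a!\,e^a}{2\pi a^a}\int_{-\pi}^{\pi}e^{2\omega\sqrt a|\sin(\phi/2)|-2a\sin^2(\phi/2)}d\phi\le C\sqrt a\,e^K\int_{-\pi}^\pi e^{-a\sin^2(\phi/2)}d\phi\le Ce^K .
$$
The same bound holds for $y$, so $|\widehat{\part_xg}(a,b)|\le Ce^{2K}$. ∎

### S.3 Proof of Theorem 1

By Proposition 1 we may assume $H=\log N$.

*Bias.* Generation $j$ has $s_j\le2^j$ edges, and their sets $\tau(e)$ are disjoint. The sum of $\sqrt{P_e+Q_e}$ over this generation is thus at most $\sqrt{2s_j}$. At most $\ell$ generations exceed $\log_2s$. Geometric summation and Cauchy–Schwarz give
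$$
\sum_{j\le\log_2(s/K)}\sqrt{s_j}\le C\sqrt{s/K},\qquad\sum_j\sqrt{s_j}\le C\sqrt{s\ell}.
$$
By Proposition 2, the bias on every tree is at most $C\sqrt{s\ell/(nK)}$.

*Fluctuations.* At most $\ell+\log_2K$ generations exceed $\log_2(s/K)$. Adding one read therefore changes each $\hat D_T$ by at most
$$
b=C\{d+e^{2K}(\ell+\log_2K)\}/n .
$$
Given $n'=n_X+n_Y$, the counts are generated by $n'$ i.i.d. pairs consisting of a sample label and a taxon. The bounded differences inequality and a union bound give
$$
\mathbb E\Big[\max_{T\in\mathcal L}\{\hat D_T-\mathbb E(\hat D_T\mid n')\}^2\ \Big|\ n'\Big]\le Cb^2n'H .
$$
Every conditional mean is $b$-Lipschitz in $n'\sim\mathrm{Pois}(2n)$. It follows that $\mathbb E\max_T(\hat D_T-\mathbb E\hat D_T)^2\le Cb^2nH$.

The total risk is at most
$$
C\Big\{\frac{s\ell}{nK}+\frac{d^2H}n+\frac{e^{5K}\ell^2H}n\Big\}.
$$
With $x=s/(\ell H)$, we have $e^{5K}=e^5\sqrt{2+x}\le C\{1+x/\log(2+x)\}$. Since $\ell\le d$, the theorem follows. ∎

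### S.4 Proof of Theorem 2

We use two published results.

(a) For every even $k\ge2$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ whose moments agree through order $k$ and for which $\int|\xi|\,d(\mu_1-\mu_0)\ge c_0/k$ (Cai and Low, 2011).

(b) Consider estimating $\|P-Q\|_1$ on $r$ letters at Poisson depth $\nu$. For large $r$, if $\nu\gtrsim r/\log r$ and $\log\nu\lesssim\log r$, then the minimax squared error is at least a constant times $r/(\nu\log\nu)$ (Jiao, Han and Weissman, 2018).

**Lemma 1.** *For all $r\ge2$ and $\nu>0$, the minimax mean absolute error in the problem of (b) is at least $c\min\{1,\sqrt{r/(\nu\log r)}\}$.*

*Proof.* First let $\nu\ge r\log r$. Put $m=\lfloor r/2\rfloor$, $\lambda=\nu/(2m)$ and $a^2=(\log r)/\lambda\le1$. Let $Q$ be uniform on $m$ pairs of letters. Give pair $i$ the $P$-masses $(1\pm a\xi_i)/(2m)$, where the $\xi_i$ are i.i.d. from $\mu_0$ or from $\mu_1$. The target $am^{-1}\sum_i|\xi_i|$ lies in $[0,a]$, and its two prior means differ by at least $c_0a/k$.

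For one pair, the likelihood ratios of $\xi$ and $\xi'$ against $\xi=0$ have inner product $e^{2\lambda a^2\xi\xi'}$. The squared total variation distance between the two mixtures is therefore at most
$$
\sum_{j>k}\frac{(2\log r)^j}{j!}\le4^{-k}r^8 .
$$
For all pairs together, the distance is at most $r^52^{-k}$. The two mean absolute errors of an estimator in $[0,a]$ thus sum to at least $a(c_0/k-r^52^{-k})$. Taking $k=2\lceil C\log r\rceil$ with $C$ large proves this case.

Next let $r$ be large and $r/\log r\le\nu\le r\log r$. Suppose an estimator has mean absolute error at most $\rho$ everywhere. The median of five independent copies errs by more than $u$ with probability at most $10(\rho/u)^3$. It has squared error at most $C\rho^2$ at depth $5\nu$, so (b) applies. All remaining cases follow from monotonicity of the risk in $\nu$. ∎

*The term $d^2H/n$.* Let $m=2^h\ge2$ be the largest power of two not exceeding $\min(\log_2N,s/8)$. Then $m\asymp H$. Put $t=\min(\lfloor d\rfloor-h,\lfloor s/4\rfloor)$.

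Attach to the root two paths of $t$ unit edges, each followed by a complete binary tree with $m$ tips. This tree has at most $2t+4m\le s$ nodes and height at most $d$. Also $t+h-1\ge cd$.

Use taxa $(i,\sigma)\in[m]\times\{\pm1\}$. For $a\in\{\pm1\}^m$, let $T_a$ place $(i,a_i)$ at left tip $i$ and $(i,-a_i)$ at right tip $i$. This library has $2^m\le N$ members. Let $Q$ be uniform on these taxa, and let $P_b(i,\sigma)=(1+\eta\sigma b_i)/(2m)$ with $\eta=c\sqrt{m/n}$. If $I_e$ indexes the tips below $e$, then
$$
D_{T_a}(P_b,Q)=\frac\eta m\sum_{e\text{ on the left}}\Big|\sum_{i\in I_e}a_ib_i\Big| .
$$

Draw $b$ uniformly from $\{\pm1\}^m$, and let $b'$ be a posterior draw. The products $b_ib_i'$ are i.i.d. with mean $\rho=\mathbb E\{\mathbb E(b_i\mid\text{data})\}^2$. This is at most the total variation distance between the two possible laws of the counts in pair $i$. Their Kullback–Leibler divergence is $(n\eta/m)\log\{(1+\eta)/(1-\eta)\}$. Since $m\le2n$, a small $c$ ensures $\eta\le1/2$ and $\rho\le1/4$.

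For $|I|\ge2$ we then have
$$
\mathbb E\Big|\sum_{i\in I}b_ib_i'\Big|\le(\rho^2|I|^2+|I|)^{1/2}\le\tfrac34|I| .
$$
Each $i$ belongs to $I_e$ for $t+h-1$ left edges with $|I_e|\ge2$. Therefore
$$
\mathbb E\{D_{T_b}(P_b,Q)-D_{T_b}(P_{b'},Q)\}\ge\eta(t+h-1)/4 ,
$$
and (3) gives risk at least $cd^2H/n$.

*The term $s\ell/(n\kappa)$.* Put $S=s/\ell$. If $S\le64H$, this term is at most $Cd^2H/n$, so assume $S>64H$.

Let $2^h$ be the largest power of two not exceeding $S/8$. Attach a path of $t=\lfloor\ell\rfloor$ unit edges to each tip of a complete binary tree of depth $h$. The result has at most $2^h(t+2)\le s$ nodes and height $h+t\le d$.

Form $k=\lfloor H\rfloor$ blocks of $r=\lfloor2^h/k\rfloor\ge2$ taxa, and give each taxon its own path. Note that $rk\asymp S$ and $\log r\asymp\kappa$. For $A\subset[k]$, let $T_A$ place the taxa of blocks in $A$ at the bottoms of their paths, and the others at the tops. There are $2^k\le N$ such trees.

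Give each block mass $1/k$ under both $P$ and $Q$. Let $\psi_j$ be the $L_1$ distance between the two conditional distributions in block $j$. Then
$$
D_{T_A}=D_{T_\emptyset}+\frac tk\sum_{j\in A}\psi_j .
$$
The blocks are independent experiments of Poisson depth $n/k$. By Lemma 1 and the minimax theorem, we can give them independent priors under which the Bayes absolute error for each $\psi_j$ is at least $c\sqrt{S/(n\kappa)}$. Here we used $n\kappa\ge S$.

A posterior draw $\psi_j'$ is a randomized estimator, so $\mathbb E|\psi_j-\psi_j'|$ obeys the same lower bound. Comparing $A=\{j:\psi_j>\psi_j'\}$ with its complement cancels $D_{T_\emptyset}$ and yields
$$
\max_A|D_{T_A}(\theta)-D_{T_A}(\theta')|\ge\frac t{2k}\sum_j|\psi_j-\psi_j'| .
$$
By (3), the risk is at least $c\ell^2S/(n\kappa)=cs\ell/(n\kappa)$. ∎

### S.5 Proof of Proposition 3

Condition on $\boldsymbol Y$, and extend the $X_j$ to an infinite i.i.d. sequence independent of $n_X$. Run the updates on each window $\mathcal W=\{kW,\dots,(k+1)W-1\}$, restarting from the uniform distribution. This defines $P^{(j)}$ and $T_j$ as functions of the first $j$ reads.

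Since $|f_j(v)|\le d$, the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
$$
\sum_{j\in\mathcal W}\langle f_j,P^{(j)}-P\rangle\le\frac{\log s}\gamma+\frac{\gamma Wd^2}2=d\sqrt{2W\log s}.
$$
The conditional expectation of the $j$th summand, given the first $j$ reads, is $D_{2,T_j}(P^{(j)},P)\ge0$. Hence
$$
\mathbb ED_{2,\hat T}(\tilde P,P)\le d\sqrt{2W\log s}\ \sum_{\mathcal W}\max_{j\in\mathcal W}\mathbb P(n_X=j).
$$

The Poisson mass function is unimodal and at most $n^{-1/2}$. A window containing a mode and its two neighbours contribute at most $3/\sqrt n$ to the sum. In any other window, the maximum is at most the average over the next window towards the mode. These windows contribute at most $1/W$ in total. The sum is thus at most $4/\sqrt n$, and $W\le2\sqrt n$ completes the proof. ∎

### S.6 Proof of Proposition 4

For a finite sequence $x$, define
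$$
w(x)=\mathbb E\prod_ip_{x_i},\qquad\pi(v\mid x)=\frac{w(x,v)}{w(x)},\qquad\varphi(v\mid x)=\log\{s\pi(v\mid x)\}.
$$
These functions are symmetric in the entries of $x$. Almost surely, $w$ is positive on all sequences from the support of $P$. The function
$$
J_x(u,v)=\varphi(v\mid x,u)-\varphi(v\mid x)=\varphi(u\mid x,v)-\varphi(u\mid x) \tag{5}
$$
satisfies $I(U;V\mid X)=\mathbb EJ_X(U,V)$, where $X=(X_1,\dots,X_n)$. Write $\mathbb E_P$ and $\|\cdot\|_P$ for the expectation and $L^2$ norm given $P$.

Let $p_*>0$ be the smallest number for which $F=\{v:p_v\le p_*\}$ has $P(F)\ge\varepsilon$. Then $G=\{v:p_v\ge p_*\}$ satisfies
$$
P(G)\ge1-\varepsilon\ge\tfrac12,\qquad|G|\le\min(s,1/p_*).
$$
Given $P$, draw $V'\sim P(\cdot\mid F)$ and $X_1'\sim P(\cdot\mid G)$ independently of everything else. Put $X'=(X_1',X_2,\dots,X_n)$. We compare, in turn,
$$
a_1=\mathbb E_PJ_X(U,V),\quad a_2=\mathbb E_PJ_X(U,V'),\quad a_3=\mathbb E_PJ_{X'}(X_1',V'),\quad a_4=\mathbb E_PJ_{X'}(X_1',V).
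$$

*Step 1: a symmetry bound.* Suppose $\Psi$ is symmetric in $m$ i.i.d. variables and may also depend on other independent variables. Conditioning one of the $m$ variables on a set of probability at least $\delta$ changes $\mathbb E\Psi$ by at most
$$
\|\Psi\|_2/\sqrt{\delta m}. \tag{6}
$$
Indeed, the likelihood ratio averaged over the $m$ positions has mean one and variance at most $1/(\delta m)$.

*Step 2: moment bounds.* If $\mathbb Ee^\xi\le A$ with $A\ge1$, Markov's inequality gives $\|\xi^+\|_2\le2+\log A$.

Let $Z$ be an i.i.d. sample from $P$, conditionally independent of $V$ and $V'$. Given $Z$, the variable $V$ has law $\pi(\cdot\mid Z)$, so $\mathbb Ee^{-\varphi(V\mid Z)}\le1$. Since also $\varphi\le\log s$,
$$
\mathbb E\|\varphi(V\mid Z)\|_P\le C\log s. \tag{7}
$$
For $V'$ we have
$$
\mathbb Ee^{-\varphi(V'\mid Z)}\le1/\varepsilon,\qquad\mathbb E_Pe^{\varphi(V'\mid Z)}\le sp_*/\varepsilon .
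$$
Thus $\|\varphi(V'\mid Z)\|_P\le\log^+(sp_*)+\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta\le C\log(1/\varepsilon)$. Because $\sqrt{|G|}\log^+(sp_*)\le\sqrt s$, we obtain
$$
\mathbb E\|\varphi(V'\mid Z)\|_P\le C\log\frac s\varepsilon,\qquad\mathbb E\big\{\sqrt{|G|}\,\|\varphi(V'\mid Z)\|_P\big\}\le C\sqrt s\log\frac1\varepsilon. \tag{8}
$$

*Step 3: exchanging $V$ and $V'$.* By the second form of (5),
$$
a_1-a_2=\mathbb E_P\{\varphi(U\mid X,V)-\varphi(U\mid X,V')\}.
$$
Equations (6) and (7) give $\mathbb E|a_1-a_2|\le C(\log s)/\sqrt{\varepsilon n}$. Likewise,
$$
a_4-a_3=\mathbb E_P\{\varphi(X_1'\mid X',V)-\varphi(X_1'\mid X',V')\}.
$$
The variable $\varphi(X_1'\mid X',V)$ is symmetric in $X_2,\dots,X_n,V$. Cauchy–Schwarz gives $\pi(u\mid u,z)\ge\pi(u\mid z)$, so
$$
\mathbb Ee^{-\varphi(X_1'\mid X',V)}\le\mathbb Ee^{-\varphi(X_1'\mid X_2,\dots,X_n,V)}\le2 .
$$
This variable therefore also satisfies (7). By (6), $\mathbb E|a_3-a_4|\le C(\log s)/\sqrt{\varepsilon n}$.

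*Step 4: replacing $U$ by a duplicate.* Use the first form of (5). By (6),
$$
|\mathbb E_P\{\varphi(V'\mid X)-\varphi(V'\mid X')\}|\le\sqrt{2/n}\,\|\varphi(V'\mid X)\|_P .
$$
Given $P$, a random permutation of $(X',X_1')$ has density
$$
\binom{n+1}2^{-1}\sum_{i<j}k(x_i,x_j),\qquad k(u,v)=\frac{\mathbf I(u=v\in G)}{P(G)p_u},
$$
with respect to $P^{\otimes(n+1)}$. The kernel $k$ has mean one and second moment at most $4|G|$. Its projection $\mathbf I(u\in G)/P(G)$ has variance at most one. The variance formula for U-statistics bounds the variance of the density by $4/n+8|G|/n^2$. Hence
$$
|\mathbb E_P\{\varphi(V'\mid X,U)-\varphi(V'\mid X',X_1')\}|\le\Big(\frac2{\sqrt n}+\frac{3\sqrt{|G|}}n\Big)\|\varphi(V'\mid X,U)\|_P .
$$
By (8),
$$
\mathbb E|a_2-a_3|\le C\Big\{\frac{\log(s/\varepsilon)}{\sqrt n}+\frac{\sqrt s}n\log\frac1\varepsilon\Big\}.
$$

*Step 5: a duplicate cannot improve prediction.* Since $V$ has law $\pi(\cdot\mid X)$ given $X$,
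$$
\mathbb Ee^{J_X(X_1,V)}\le\mathbb E\sum_v\pi(v\mid X,X_1)=1 .
$$
Given $P$, the law of $X'$ has density at most $1/(1-\varepsilon)$ with respect to that of $X$. The inequality $z\le e^z-1$ now gives $\mathbb Ea_4\le2\varepsilon$.

Combining the steps,
$$
I(U;V\mid X)=\mathbb Ea_1\le C\Big\{\varepsilon+\frac{\sqrt s}n\log\frac1\varepsilon+\frac{\log s}{\sqrt{\varepsilon n}}\Big\}.
$$
Finally, $s\le n^2$ and $\varepsilon\ge n^{-1/4}$, so the last term is at most $2n^{-3/8}\log n\le C\varepsilon$. ∎

### S.7 Proofs of Theorems 3 and 4 and Corollary 1

**Lemma 2.** *For distributions $\tilde P,\tilde Q$, put $\Delta=\{D_{2,T}(\tilde P,P)+D_{2,T}(\tilde Q,Q)\}/d$. Then*
$$
\{D_{\alpha,T}(\tilde P,\tilde Q)-D_{\alpha,T}(P,Q)\}^2\le\begin{cases}2Msd\,\Delta,&\alpha=1,\\16\alpha^2d^2\Delta^\beta,&\alpha>1.\end{cases}
$$

*Proof.* Let $x_e=\tilde P_e-\tilde Q_e$ and $y_e=P_e-Q_e$. Then $\sum_eL_e(x_e-y_e)^2\le2d\Delta$. For $\alpha=1$, use Cauchy–Schwarz and $\sum_eL_e\le Ms$.

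For $\alpha>1$, since $|x_e|,|y_e|\le1$,
$$
\big||x_e|^\alpha-|y_e|^\alpha\big|\le\alpha(|x_e|+|y_e|)^{\beta/2}|x_e-y_e|\le\alpha(|x_e|+|y_e|)^{1-\beta/2}|x_e-y_e|^\beta .
$$
Apply Hölder's inequality and $\sum_eL_e(|x_e|+|y_e|)\le4d$. ∎

*Upper bounds.* For Theorem 3, combine Proposition 3, Lemma 2 and Jensen's inequality.

For Theorem 4, fix a rule and a prior, and let $\tilde P,\tilde Q$ be the posterior means. Let $U,V$ be two further draws from $P$. The function
$$
k(u,v)=\sum_{e\in\hat T}L_e\mathbf I(u,v\in\tau(e))
$$
is determined by the data and takes values in $[0,d]$. The posterior mean of $D_{2,\hat T}(\tilde P,P)$ is $\sum_eL_e\mathrm{Var}(P_e\mid\boldsymbol X,\boldsymbol Y)$. This equals the integral of $k$ under the conditional law of $(U,V)$, minus its integral under the product of the conditional marginals. Pinsker's and Jensen's inequalities give
$$
\mathbb ED_{2,\hat T}(\tilde P,P)\le d\sqrt{I(U;V\mid\boldsymbol X,\boldsymbol Y)/2}.
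$$
Conditioning on $\boldsymbol Y$ only changes the prior of $P$, so Proposition 4 applies. The same argument holds for $Q$. Lemma 2 now gives the stated bound on the Bayes risk for every prior, and the minimax theorem transfers it to $R_\alpha^{\rm fix}$.

*Lower bounds.* Let $\mathcal J$ be a set of integers in $[0,m/2]$, with $m2^{|\mathcal J|}\le s-1$. Identify a subset of $[s-1]$ with the pairs $(z,y)\in[m]\times\mathbb F_2^{\mathcal J}$. For each $j\in\mathcal J$, take an $m\times(j+1)$ binary matrix $\Gamma_j$ and an independent uniform vector $\theta_j\in\mathbb F_2^{j+1}$. Let $Q=Q_0$, and let $P$ be uniform on
$$
\big\{\big(z,\{(\Gamma_j\theta_j)_z\}_{j\in\mathcal J}\big):z\in[m]\big\}.
$$
Let $\mathcal Z$ be the set of distinct indices $z$ observed. Its law does not depend on the matrices or the vectors.

Suppose that $|\mathcal Z|=j\in\mathcal J$ and that the observed rows of $\Gamma_j$ are linearly independent. The posterior of $\theta_j$ is then uniform on two vectors. The rule takes the lexicographically first, say $\theta^*$, and outputs $T[A]$ with
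$$
A=\{(z,y):y_j=(\Gamma_j\theta^*)_z\}.
$$
On all other data it outputs $T[\emptyset]$.

Let $\rho$ be the fraction of the $m$ coordinates at which the two candidate values of $\Gamma_j\theta_j$ differ. By (4), the target is $t_0$ or $t_0(1-\rho)^\alpha$, each with posterior probability $1/2$. Its posterior variance is at least $t_0^2\rho^2/4$.

Now average over uniformly random matrices. The observed rows are linearly independent with probability $\prod_{i=2}^{j+1}(1-2^{-i})\ge1/2$. Given these rows, each unseen row separates the candidates with probability $1/2$, so $\rho$ has conditional mean at least $1/4$. Some fixed matrices, and hence some rule, therefore have Bayes risk at least
$$
\frac{t_0^2}{128}\,\mathbb P(|\mathcal Z|\in\mathcal J). \tag{9}
$$

For fixed depth $n\le s/8$, take $m=\lfloor(s-1)/2\rfloor\ge2n$. Resampling one read changes $|\mathcal Z|$ by at most one, and does so with probability at most $2n/m$. The Efron–Stein inequality gives $\mathrm{Var}|\mathcal Z|\le n^2/m$. By Chebyshev's inequality, the most likely value of $|\mathcal Z|$ has probability at least $c\min(1,\sqrt s/n)$. Let $\mathcal J$ consist of this value. Then (9) proves the lower bound in Theorem 4.

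For Poisson depth $n\le\sqrt s/8$, take $m=\lfloor\sqrt s\rfloor\ge6n$. Now $|\mathcal Z|$ is binomial, with mean and variance at most $n$. With probability at least $3/4$, it lies in a set of at most $4\sqrt n+1$ integers, none exceeding $3n$. Let $\mathcal J$ contain the $\lfloor\frac12\log_2s\rfloor-1$ most likely of these, or all of them if there are fewer. Then $m2^{|\mathcal J|}\le s/2$ and
$$
\mathbb P(|\mathcal Z|\in\mathcal J)\ge c\min\{1,(\log s)/\sqrt n\}.
$$
With (9), this proves the lower bound in Theorem 3.

Sufficiency in Corollary 1 follows from the upper bounds in Proposition 1 and Theorems 3 and 4. For necessity, pass to a subsequence on which the relevant ratio in Table 1 is bounded. The restrictions on $n$ in the lower bounds then hold eventually, and the risk is at least a positive multiple of $d^2$. ∎
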